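\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\MK}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Plog}{\mathrm{Pr}_{\log}(\mathbb{R})}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Hermitian L\'evy processes between classical and free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The high temperature convolutions $\boxplus_\gamma$, $0<\gamma<\infty$, join classical to free convolution. For every positive integer $\gamma$, each $\boxplus_\gamma$-semigroup of laws with a logarithmic moment is obtained here as the functional spectral limit of complex Hermitian L\'evy processes with jumps of rank one. A single sequence of isotropic laws for the jump directions serves all these semigroups. No such sequence exists if $2\gamma$ is not an integer; the odd multiples of $1/2$ are left open. The representation rests on an exact formula, which extends to matrix-valued noise the known density of states of the lowest Landau level. The formula also gives Gaussian Hermitian L\'evy processes whose spectral limits solve the complex Burgers equation with any positive viscosity and any finitely supported initial law.
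\end{abstract}

\maketitle

\section{Introduction}

Let $\psi$ be the exponent of a real L\'evy process, so that its law at time $t$ has Fourier transform $e^{t\psi}$. Let $\pi_n$ be a probability measure on the unit sphere $\Ss(\C^n)$ which is \emph{isotropic}, that is, $n\int vv^*\pi_n(dv)=\I_n$. These data define an $n\times n$ Hermitian L\'evy process $\{X^{(n)}_t:t\ge0\}$ by
\begin{equation}\label{ens}
\E\, e^{i\tr(\Theta X^{(n)}_t)}=\exp\Big(tn\int\psi(v^*\Theta v)\,\pi_n(dv)\Big),\qquad \Theta=\Theta^* .
\end{equation}
Its jumps are matrices $r\,vv^*$ of rank one, and the sum of two independent processes corresponds to the sum of their exponents. Write $\mu^{(n)}_t$ for the empirical spectral distribution of $X_t^{(n)}$. The behavior of these measures for large $n$ depends on the law $\pi_n$ of the jump directions.

First, if $\pi_n$ is uniform on an orthonormal basis, then $X^{(n)}$ is diagonal with independent entries. The limit of $\{\mu_t^{(n)}\}$ is the classical convolution semigroup with exponent $\psi$, which in the Brownian case solves the heat equation.

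Second, if $\pi_n$ is uniform on the sphere, then \eqref{ens} is the ensemble of Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD}. The limit is the free convolution semigroup attached to $\psi$ by the Bercovici--Pata bijection \cite{BP}. P\'erez, P\'erez-Abreu and Rocha-Arteaga \cite{PPR} proved functional convergence for a regularized form of this ensemble, and identified the limit by a Burgers equation for its Cauchy transform. In the Brownian case this is $\partial_tG+G\partial_zG=0$.

Third, there is a family of convolutions lying between these two. Let $\Plog$ be the set of probability measures $\mu$ with $\int\log(1+|x|)\mu(dx)<\infty$. For $\gamma>0$, the Markov--Krein transform of $\mu\in\Plog$ is the probability measure $\MK_\gamma\mu$ such that
\begin{equation}\label{MK}
\int(z-x)^{-\gamma}\,\MK_\gamma\mu(dx)=\exp\Big(-\gamma\int\log(z-x)\,\mu(dx)\Big),\qquad z\in\C^+ .
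\end{equation}
The \emph{high temperature convolution} is defined by
\[
\MK_\gamma(\mu\boxplus_\gamma\mu')=\MK_\gamma\mu*\MK_\gamma\mu' .
\]
It was introduced by Benaych-Georges, Cuenca and Gorin \cite{BCG} and by Mergny and Potters \cite{MP}. It has cumulants, and it tends to classical convolution as $\gamma\to0$ and to free convolution as $\gamma\to\infty$. For the question whether the right-hand side is always a Markov--Krein transform, see \cite{Me}; no such result is needed below. We call a family $\{\mu_t:t\geq 0\}\subset\Plog$ a \emph{$\boxplus_\gamma$-semigroup} if $\MK_\gamma\mu_t=\rho^{*t}$ for an infinitely divisible law $\rho$.

Unlike its two end points, $\boxplus_\gamma$ was not obtained by adding independent matrices. It comes from a formal addition of $n\times n$ matrices with Dyson index $\beta\sim2\gamma/n$, and there are no such matrices. The matrix diffusion of Allez, Bouchaud and Guionnet \cite{ABG} reaches the Gaussian laws of this regime, but its noise depends on the current eigenvectors. Other interpolations do come from independent matrices. The one in \cite{BL} has no cumulants, and the limits of \eqref{ens} found in \cite{BC} for heavy-tailed or localized directions are described by sums over partitions.

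The purpose of this paper is to find out for which $\gamma$ the processes \eqref{ens} represent $\boxplus_\gamma$. Let $\mathcal E$ be the set of exponents $\psi$ whose L\'evy measure integrates $\log|x|$ on $\{|x|>1\}$. We say that measure-valued processes \emph{converge functionally} to a nonrandom continuous family $\{\mu_t\}$ if $\sup_{t\le T}d(\mu_t^{(n)},\mu_t)\to0$ in probability for each $T$, where $d$ is the L\'evy metric. The main result is the following.

\begin{theorem}\label{main}
For each integer $N\ge1$ there are isotropic laws $\pi_n$, $n=N,2N,3N,\dots$, for which the processes \eqref{ens} have the following properties.

a) For every $\psi\in\mathcal E$, the empirical spectral processes converge functionally to a $\boxplus_N$-semigroup $\{\mu_t\}$. The Fourier transform of $\MK_N\mu_t$ is $e^{t\psi_N}$, where
\begin{equation}\label{psiN}
\psi_N(s)=N\int_0^1\psi(sx)(1-x)^{N-1}\frac{dx}{x}.
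\end{equation}

b) Every $\boxplus_N$-semigroup is obtained in this way, from exactly one $\psi\in\mathcal E$.

c) If two independent processes with exponents in $\mathcal E$ have limits $\{\mu_t\}$ and $\{\mu'_t\}$, then their sum has limit $\{\mu_t\boxplus_N\mu'_t\}$.

d) For fixed $\psi\in\mathcal E$ and $t$, as $N\to\infty$, $\mu_t$ converges weakly to the law at time $t$ of the free L\'evy process attached to $\psi$.
\end{theorem}

The laws $\pi_n$ are explicit. The jump directions are uniform on a copy of $\mathbb P^{N-1}\times\mathbb P^1$ in the complex projective space $\mathbb P^{n-1}$. Thus the parameter of the convolution is the complex dimension of the set of jump directions. This dimension is zero in the classical case and tends to infinity in the free case. The link with dimension cannot be avoided, and it excludes almost all values of $\gamma$.

\begin{theorem}\label{quant}
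Let $\gamma>0$, and let $\pi_n$ be isotropic laws, with $n$ in an infinite set. Suppose that, for every compound Poisson exponent $\psi$ with finitely many jump sizes, $\mu_1^{(n)}$ converges weakly in probability to a nonrandom law $\Lambda(\psi)$, and that
\[
\Lambda(\psi+\psi')=\Lambda(\psi)\boxplus_\gamma\Lambda(\psi')
\]
for all such $\psi,\psi'$. Then $2\gamma$ is an integer.
\end{theorem}

We do not decide the values $\gamma=\frac12,\frac32,\dots$, and we do not construct matrix models for the convolution of two arbitrary laws. Theorem \ref{quant} concerns laws of directions that serve all jump sizes at once. Particular semigroups can be represented for every $\gamma$, and the Gaussian ones are among them.

\begin{theorem}\label{visc}
Let $\gamma>0$ and let $\mu_0$ be a finitely supported law. There are nonrandom Hermitian matrices $A_m$ and centered Gaussian Hermitian L\'evy processes $B^{(m)}$ such that the empirical spectral processes of $A_m+B_t^{(m)}$ converge functionally to a family $\{\mu_t\}$ starting at $\mu_0$, whose Cauchy transform satisfies
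\begin{equation}\label{burgers}
\partial_tG+G\,\partial_zG=\frac1{2\gamma}\,\partial_z^2G .
\end{equation}
\end{theorem}

Equation \eqref{burgers} is known from particle systems with electrostatic repulsion \cite{CL}. Here it describes matrices with independent increments.

Theorems \ref{main} and \ref{visc} follow from one identity, Theorem \ref{red}. Given an $N\times N$ Hermitian L\'evy process $L$ of rank one type (Definition \ref{type}), not necessarily unitarily invariant, we spread it over the sphere $\mathbb P^1$ and obtain processes of size $Nm$. Their spectral limit at time one satisfies
\[
\exp\Big(-N\int\log(z-x)\,\mu_1(dx)\Big)=\E\det\Big(z-\int_0^\infty e^{-s}dL_s\Big)^{-1}.
\]
For $N=1$, and with the plane in place of the sphere, this is a form of the density of states of the lowest Landau level in a white noise potential. That density was found by Wegner \cite{We} for Gaussian noise and by Br\'ezin, Gross and Itzykson \cite{BGI} for general noise; see also \cite{KlP}. Special models with several bands have been studied in physics, for instance in \cite{HSW}. The cancellation between a Gaussian integral and a number of Eulerian circuits, on which Section 4 rests, is Wegner's idea. Our contributions are the extension to all matrix processes of rank one type, the representation of $\boxplus_N$ that it yields, and the obstruction in Theorem \ref{quant}. The last step in the proof of that obstruction is modelled on Marstrand's theorem on densities of measures \cite{Ma} and on the work of Kirchheim and Preiss \cite{KiP}.

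The paper is arranged as follows. Section 2 collects facts on Hermitian L\'evy processes and on the Markov--Krein transform. Section 3 constructs the approximating processes. Section 4 computes their limiting moments when the jumps are bounded, and Section 5 proves tightness. Section 6 identifies the limit and proves Theorem \ref{main}. Section 7 treats non-integer $\gamma$ and proves Theorems \ref{quant} and \ref{visc}.

\section{Preliminaries on Hermitian L\'evy processes and Markov--Krein transforms}

\subsection{Hermitian L\'evy processes of rank one type}

We write $\Hh_n$ for the $n\times n$ Hermitian matrices, $\tr$ for the non-normalized trace, and $\mu_H$ for the empirical spectral distribution of $H\in\Hh_n$. The L\'evy metric is complete, and by \cite[Appendix A]{BS}
\begin{equation}\label{pert}
d(\mu_H,\mu_{H'})\le\frac1n\rank(H-H'),\qquad d(\mu_H,\mu_{H'})^3\le\frac1n\tr(H-H')^2 .
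\end{equation}
The exponent $\varphi$ of a L\'evy process $L$ in $\Hh_N$ is defined by $\E e^{i\tr(\Theta L_t)}=e^{t\varphi(\Theta)}$.

\begin{definition}\label{type}
A L\'evy process $L$ in $\Hh_N$, with L\'evy measure $\nu$, is \emph{of rank one type} if

\noindent i) $\nu$ is concentrated on matrices of rank one,

\noindent ii) its centered Gaussian component $Z$ at time one satisfies $\E Z_{ab}Z_{cd}=\E Z_{ad}Z_{cb}$ for all indices, and

\noindent iii) $\int_{\|\xi\|>1}\log\|\xi\|\,\nu(d\xi)<\infty$.
\end{definition}

Condition ii) holds, for example, when $Z$ is a linear combination of fixed Hermitian matrices of rank one with independent Gaussian coefficients.

Fix $A\in\Hh_N$. By iii) and \cite[Theorem 17.5]{Sa}, the random matrix
\begin{equation}\label{OU}
Y_t=A+\int_0^\infty e^{-s}\,dL_{ts}
\quad\text{exists, and}\quad
\E e^{i\tr(\Theta(Y_t-A))}=\exp\Big(t\int_0^1\varphi(r\Theta)\frac{dr}{r}\Big).
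\end{equation}

Suppose that $\nu$ has bounded support. Let $C_j(a_1,\dots,a_j;b_1,\dots,b_j)$ be the joint cumulant of the entries $(A+L_t)_{a_1b_1},\dots,(A+L_t)_{a_jb_j}$. For $j\ge2$ it equals
\begin{equation}\label{cum}
t\int\xi_{a_1b_1}\cdots\xi_{a_jb_j}\,\nu(d\xi)+t\,1_{\{j=2\}}\,\E Z_{a_1b_1}Z_{a_2b_2}.
\end{equation}
A Hermitian matrix of rank one has entries $\pm y_a\bar y_b$. Hence $C_j$ is symmetric in $a_1,\dots,a_j$ and, separately, in $b_1,\dots,b_j$. By \eqref{OU}, the cumulants of $Y_t$ are $C_j/j$ for all $j\ge1$.

\subsection{The Markov--Krein transform}

Put $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$ and $(\gamma)_k=\gamma(\gamma+1)\cdots(\gamma+k-1)$. Logarithms and powers are principal. If $\mu\in\Plog$ and $D$ is a Dirichlet random probability measure with parameter $\gamma\mu$, then $\int x\,D(dx)$ exists almost surely and its law satisfies \eqref{MK}; see \cite{CR,LR}. For any law $\rho$,
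\begin{equation}\label{lap}
\int(z-x)^{-\gamma}\rho(dx)=\frac{e^{-i\pi\gamma/2}}{\Gamma(\gamma)}\int_0^\infty s^{\gamma-1}e^{izs}\,\widehat\rho(-s)\,ds,\qquad z\in\C^+,
\end{equation}
so the left-hand side determines $\rho$.

Throughout, $u$ is a uniform vector in $\Ss(\C^N)$, independent of everything else. The vector $(|u_1|^2,\dots,|u_N|^2)$ is Dirichlet with all parameters equal to one. Therefore \eqref{MK} gives
\begin{equation}\label{det}
\E(z-u^*Yu)^{-N}=\det(z-Y)^{-1},\qquad Y\in\Hh_N .
\end{equation}

Suppose that $\mu$ has moments $m_k(\mu)$ of all orders. Since $\E D=\mu$, Jensen's inequality gives $m_{2k}(\MK_\gamma\mu)\le m_{2k}(\mu)$. Expanding \eqref{MK} at $i\infty$, we get the identity of formal series
\begin{equation}\label{formal}
\sum_{k\ge0}\frac{(\gamma)_k}{k!}\,m_k(\MK_\gamma\mu)\,x^k=\exp\Big(\gamma\sum_{k\ge1}m_k(\mu)\frac{x^k}{k}\Big).
\end{equation}

\begin{lemma}\label{closed}
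Let $\mu,\rho$ be probability measures and $F(z)=\int(z-x)^{-\gamma}\rho(dx)$. If $F'=-\gamma G_\mu F$ on $\C^+$, then $\mu\in\Plog$ and $\MK_\gamma\mu=\rho$. In particular, this holds if there are $\mu_j\in\Plog$ with $\mu_j\to\mu$ and $\MK_\gamma\mu_j\to\rho$ weakly.
\end{lemma}

\begin{proof}
Since $(iy)^\gamma F(iy)\to1$, the function $F$ is not identically zero. By the equation it has no zeros, and for $y>1$
\[
\frac\gamma2\int\log\frac{1+x^2}{1+x^2/y^2}\,\mu(dx)=\log\frac{y^\gamma|F(iy)|}{|F(i)|}\le-\log|F(i)| .
\]
Monotone convergence gives $\mu\in\Plog$. Now $F$ and the right-hand side of \eqref{MK} solve the same equation and are equivalent at $i\infty$, so they coincide. For the last assertion, the equation passes to weak limits.
\end{proof}

\section{The approximating Hermitian L\'evy processes}

Let $dw$ be the uniform probability on $\Ss(\C^2)$. Identify $\C^m$ with the symmetric tensors of order $m-1$ over $\C^2$, and put
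\[
e_w=w^{\otimes(m-1)},\qquad p_w=e_we_w^* .
\]
The group $U(2)$ acts irreducibly on this space. Hence
\begin{equation}\label{frame}
e_w^*e_{w'}=(w^*w')^{m-1},\qquad m\int p_w\,dw=\I_m .
\end{equation}

Let $L$ be a L\'evy process in $\Hh_N$, and let $\varphi_w$ be the exponent of the process $L_t\otimes p_w$. The \emph{lift} $L^{[m]}$ of $L$ is the L\'evy process in $\Hh_{Nm}$ with exponent
\[
m\int\varphi_w\,dw .
\]

\begin{remark}\label{lift}
i) The lift of a sum of independent processes is the sum of independent lifts. By \eqref{frame}, the lift of a drift $tb$ is $tb\otimes\I_m$.

ii) The jumps of $L^{[m]}$ are the matrices $\xi\otimes p_w$, with intensity $m\,\nu(d\xi)\,dw$. They have rank one if those of $L$ do.

iii) If $\nu$ has bounded support, then the cumulant tensor of order $j$ of $A\otimes\I_m+L_t^{[m]}$ is $C_j\otimes m\int p_w^{\otimes j}dw$.
\end{remark}

The laws in Theorem \ref{main} are
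\begin{equation}\label{scroll}
\pi_n=\text{the law of }u\otimes e_w,\qquad n=Nm,
\end{equation}
with $u$ and $w$ independent and uniform. They are isotropic by \eqref{frame}. For these laws, \eqref{ens} is the lift of the process in $\Hh_N$ with exponent
\begin{equation}\label{inv}
\varphi(\Theta)=N\,\E\,\psi(u^*\Theta u).
\end{equation}
This is the unitarily invariant process of \cite{BG,CD}, in the fixed dimension $N$. It is of rank one type when $\psi\in\mathcal E$: its jumps are $r\,uu^*$, and $\E Z_{ab}Z_{cd}$ is a multiple of $\E u_a\bar u_bu_c\bar u_d$.

\smallskip
\textit{Example}. For $\psi(s)=e^{is}-1$ we obtain
\[
X_t^{(n)}=\sum_{j\le P_t}u_ju_j^*\otimes p_{w_j},
\]
where $P$ is a Poisson process of rate $n$ and the $u_j,w_j$ are independent and uniform. By Theorem \ref{main} and \eqref{lap}, the Marchenko--Pastur law is replaced by the law with Cauchy transform
\[
-\frac1N\,\partial_z\log\int_0^\infty s^{N-1}\exp\Big(izs+tN\int_0^1(e^{-isx}-1)(1-x)^{N-1}\frac{dx}{x}\Big)ds .
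\]

\section{The moments of the measure-valued processes}

In this section $L$ is of rank one type with bounded jumps, $A$ and $t$ are fixed, and $H_m=A\otimes\I_m+L_t^{[m]}$.

Let $\G$ be a finite directed graph, with loops and multiple edges allowed, in which each vertex $a$ has the same number $\deg a\geq 1$ of incoming and outgoing edges. If it has vertex set $\V$, put
\[
I_m(\G)=m^{|\V|-1}\int\prod_{\text{edges }a\to b}(w_a^*w_b)^{m-1}\prod_{a\in\V}dw_a .
\]
Suppose that $\G$ is connected, and let $\tau(\G)\ge1$ be the number of its spanning trees oriented towards a given root. We use two classical results \cite[Section 5.6]{St}. By the matrix-tree theorem, $\tau(\G)=\det\Delta$, where $\Delta$ is the degree matrix minus the adjacency matrix, with the row and column of the root removed. By the BEST theorem, the number of Eulerian circuits of $\G$, regarded as cyclic orderings of the edges, is
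\begin{equation}\label{best}
\tau(\G)\prod_{a\in\V}(\deg a-1)! .
\end{equation}

\begin{lemma}\label{tree}
If $\G$ is connected, then $I_m(\G)\to1/\tau(\G)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
The integrand is invariant under the joint action of $U(2)$, and under a change of phase of any $w_a$. We may therefore put $w_o=(1,0)$ at the root, and
\[
w_a=\Big(\sqrt{1-|x_a|^2/m},\;x_a/\sqrt m\Big)
\]
at the other vertices. Then $m\,dw_a$ becomes $d^2x_a/\pi$ on the disc $|x_a|^2<m$. With $x_o=0$,
\[
(w_a^*w_b)^{m-1}\to\exp\big(\bar x_ax_b-\tfrac12|x_a|^2-\tfrac12|x_b|^2\big),
\]
so the integrand tends to $\exp(-x^*\Delta x)$.

The function $\delta(w,w')=(1-|w^*w'|^2)^{1/2}=\|ww^*-w'w'^*\|$ satisfies the triangle inequality. Also $|w^*w'|\le e^{-\delta(w,w')^2/2}$ and $|x_a|=\sqrt m\,\delta(w_o,w_a)$. Let $k$ be the number of edges. Joining each vertex to the root by a path, we see that for $m\ge2$ the integrand is bounded in modulus by $\exp(-\max_a|x_a|^2/4k)$. Dominated convergence applies, and the same bound shows that $\Delta+\Delta^*$ is positive definite. The limiting Gaussian integral is $1/\det\Delta$.
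\end{proof}

Let $\V$ be a partition of $\{1,\dots,k\}$ and $\sigma\in S_k$. Let $\G(\V,\sigma)$ be the graph whose vertices are the blocks of $\V$, with an edge labelled $i$ from the block of $i$ to the block of $\sigma(i)$, for each $i\le k$. A block $B$ has degree $|B|$. Define
\[
M(\V,\sigma)=\sum_{a_1,\dots,a_k=1}^N\ \prod_{B\in\V}C_{|B|}\big((a_i)_{i\in B};(a_{\sigma(i)})_{i\in B}\big).
\]
For a matrix $H$, let $\tr_\sigma H$ be the product of $\tr H^{l}$ over the cycle lengths $l$ of $\sigma$. The moment-cumulant formula and Remark \ref{lift} give
\begin{equation}\label{mc}
\E\tr_\sigma H_m=m\sum_{\V}M(\V,\sigma)\,I_m(\G(\V,\sigma)),\qquad
\E\tr_\sigma Y_t=\sum_{\V}\frac{M(\V,\sigma)}{\prod_{B\in\V}|B|}.
\end{equation}

\begin{proposition}\label{bounded}
For every $k\geq1$ and any $k$-cycle $c\in S_k$,
\begin{equation}\label{ak}
\frac1m\tr H_m^k\longrightarrow h_k:=\sum_{\V}\frac{M(\V,c)}{\tau(\G(\V,c))}\qquad\text{in }L^2 .
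\end{equation}
Moreover, $\mu_{H_m}$ converges weakly in probability to the law $\mu$ with moments $h_k/N$, and $\MK_N\mu$ is the law of $u^*Y_tu$.
\end{proposition}

\begin{proof}
The graph $\G(\V,c)$ is connected, so the means converge by \eqref{mc} and Lemma \ref{tree}. Apply \eqref{mc} to a permutation in $S_{2k}$ with two cycles of length $k$. The disconnected graphs add up to $(\E\tr H_m^k)^2$, and the connected ones contribute $O(m)$. This proves \eqref{ak}.

By \eqref{cum}, $|C_j|\le C^j$ for a constant $C$. There are at most $k^k$ partitions, so $|h_k|\le(NCk)^k$. Carleman's condition holds, and the method of moments gives the convergence to $\mu$.

To identify $\mu$, fix $\V$ and let $S_\V$ be the group of permutations preserving each block. Two permutations give the same edge-labelled graph exactly when they lie in the same coset $S_\V\sigma$. On such a coset $M(\V,\cdot)$ is constant. Indeed, for $\alpha\in S_\V$, the substitution $a'_i=a_{\alpha(i)}$ turns $M(\V,\alpha\sigma)$ into $M(\V,\sigma)$, with the first group of arguments of each $C_{|B|}$ permuted. By the rank one hypothesis, $C_{|B|}$ is symmetric in these arguments.

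A coset has $\prod_B|B|!$ elements. Its $k$-cycles are precisely the Eulerian circuits of its graph $\G$. There are none if $\G$ is disconnected, and by \eqref{best} there are $\tau(\G)\prod_B(|B|-1)!$ otherwise. Sum \eqref{ak} over all $k$-cycles $c$. The factors $\tau(\G)$ cancel, and we find
\[
(k-1)!\,h_k=\sum_{(\V,\sigma):\ \G(\V,\sigma)\text{ connected}}\ \frac{M(\V,\sigma)}{\prod_{B\in\V}|B|}.
\]
The summand is invariant under relabelling, and it is multiplicative over connected components. The exponential formula \cite[Section 5.1]{St} and the second identity in \eqref{mc} now give, as formal series,
\[
\exp\Big(\sum_{k\ge1}h_k\frac{x^k}{k}\Big)=\sum_{k\ge0}\frac{x^k}{k!}\sum_{\sigma\in S_k}\E\tr_\sigma Y_t=\E\det(1-xY_t)^{-1}.
\]
By \eqref{det}, the last series is $\sum_k\frac{(N)_k}{k!}\E(u^*Y_tu)^kx^k$. Comparison with \eqref{formal} shows that $\MK_N\mu$ and $u^*Y_tu$ have the same moments. These satisfy Carleman's condition, because $m_{2k}(\MK_N\mu)\le m_{2k}(\mu)$.
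\end{proof}

\section{Tightness}

Let $L$ be any process of rank one type. Write $L=L^R+J^R$, where $J^R$ is the sum of the jumps of norm greater than $R$, and put $\varepsilon_R=\nu(\|\xi\|>R)$. The process $L^R$ is again of rank one type. By Remark \ref{lift}, the lift of $J^R$ has a Poisson number of jumps on $[0,T]$, with mean $mT\varepsilon_R$, and each has rank one. Thus
\begin{equation}\label{trunc}
\frac1m\,\#\{\text{jumps of }(J^R)^{[m]}\text{ in }[0,T]\}\longrightarrow T\varepsilon_R\qquad\text{in probability}.
\end{equation}

For use in Section 7 we allow compressions. If $K$ is a subspace, $H_K$ denotes the compression of $H$ to $K$, as an operator on $K$.

\begin{proposition}\label{tight}
Let $K_m\subset\C^{Nm}$ be subspaces, possibly random, such that $\dim K_m/m$ converges in probability to a positive constant. Let $\mu^{[m]}_t$ be the empirical spectral distribution of $(A\otimes\I_m+L_t^{[m]})_{K_m}$. For all $T,\varepsilon>0$,
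\[
\lim_{\delta\to0}\limsup_{m\to\infty}\ \mathbb P\Big(\sup_{s,t\le T,\ |t-s|\le\delta}d(\mu^{[m]}_s,\mu^{[m]}_t)>\varepsilon\Big)=0 .
\]
Consequently, if $\mu_t^{[m]}$ converges in probability to a nonrandom law for each $t$, then the processes converge functionally.
\end{proposition}

\begin{proof}
Compression increases neither the rank nor the trace of the square of a Hermitian matrix. By \eqref{pert} and \eqref{trunc}, we may therefore assume that the jumps are bounded, and it is enough to control $m^{-1}\tr(L_t^{[m]}-L_s^{[m]})^2$.

Write $L_t^{[m]}=tb\otimes\I_m+U_t$, where $b=\E L_1$ and $U$ is a martingale. The drift contributes $O(\delta^2)$. By \eqref{ak}, applied to $L_t-tb$ with $A=0$, the variable $m^{-1}\tr U_\delta^2$ converges in $L^2$ to $C\delta$, where $C=\E\tr(L_1-b)^2$. Doob's inequality in $L^4$ gives
\[
\limsup_{m\to\infty}\E\sup_{s\le\delta}\big(m^{-1}\tr U_s^2\big)^2\le4C^2\delta^2 .
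\]
Cover $[0,T]$ by $\lceil T/\delta\rceil$ intervals of length $\delta$. By stationarity of the increments and Markov's inequality, the probability that the oscillation of $U$ on one of them exceeds a fixed level, in the norm $(m^{-1}\tr(\cdot)^2)^{1/2}$, has upper limit $O(\delta)$. This proves the first assertion. It implies that the limit family is continuous, and the second assertion follows by using a finite grid of times.
\end{proof}

\section{Characterization of the limit of the measure-valued processes}

\begin{theorem}\label{red}
Let $L$ be a L\'evy process of rank one type in $\Hh_N$, let $A\in\Hh_N$, and define $Y_t$ by \eqref{OU}. As $m\to\infty$, the empirical spectral processes of $A\otimes\I_m+L_t^{[m]}$ converge functionally to a family $\{\mu_t\}\subset\Plog$, and
\begin{equation}\label{reduction}
\exp\Big(-N\int\log(z-x)\,\mu_t(dx)\Big)=\E\det(z-Y_t)^{-1},\qquad z\in\C^+ .
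\end{equation}
Equivalently, $\MK_N\mu_t$ is the law of $u^*Y_tu$.
\end{theorem}

\begin{proof}
Fix $t$, and let $\mu_t^R$ and $Y_t^R$ be the objects that Proposition \ref{bounded} attaches to $L^R$. By \eqref{pert} and \eqref{trunc}, the laws $\mu_t^R$ are Cauchy as $R\to\infty$. Their limit $\mu_t$ satisfies
\begin{equation}\label{err}
d(\mu_t,\mu_t^R)\le t\varepsilon_R/N,
\end{equation}
and it is the limit in probability of the empirical spectral distributions at time $t$.

By \eqref{OU}, the exponents of $Y_t$ and $Y_t^R$ differ by
\[
t\int_{\|\xi\|>R}\int_0^1\big(e^{ir\tr(\Theta\xi)}-1\big)\frac{dr}{r}\,\nu(d\xi).
\]
The inner integral is $O(1+\log\|\xi\|)$ for $\|\xi\|>1$, so $Y_t^R\to Y_t$ in law. Lemma \ref{closed} shows that $\mu_t\in\Plog$ and that $\MK_N\mu_t$ is the law of $u^*Y_tu$. By \eqref{MK} and \eqref{det}, this is \eqref{reduction}. Proposition \ref{tight} gives the functional convergence.
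\end{proof}

\begin{remark}
The condition on the rank cannot be dropped. The proof of \eqref{ak} does not use it. For a process with bounded jumps and no Gaussian part, comparing the terms of second order at infinity in \eqref{reduction} gives $\int[(\tr\xi)^2-\tr\xi^2]\,\nu(d\xi)=0$. If the jumps are nonnegative definite, this forces them to have rank one.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Take the laws \eqref{scroll}.

a) Apply Theorem \ref{red} with $A=0$ to the exponent \eqref{inv}. Put $b=|u_1|^2$, so that $\mathbb P(b>x)=(1-x)^{N-1}$ for $0<x<1$. For any fixed unit vector $v$, the exponent of $v^*Y_tv$ is, by \eqref{OU} and Fubini's theorem,
\begin{equation}\label{psib}
tN\int_0^1\E\,\psi(srb)\frac{dr}{r}=t\psi_N(s).
\end{equation}
The integrals converge absolutely, since $\int_0^1|\psi(r)|\,dr/r<\infty$ for $\psi\in\mathcal E$.

b) This is the usual derivation of a L\'evy--Khintchine formula from the Nevanlinna representation. Let $\MK_N\mu_t$ have Fourier transform $e^{t\Phi}$. The function $\Phi$ is continuous, with $\Phi(0)=0$, $\re\Phi\le0$ and $|\Phi(s)|\le C(1+s^2)$. Put
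\[
J(z)=\frac{(-iz)^N}{\Gamma(N)}\int_0^\infty s^{N-1}e^{izs}\Phi(-s)\,ds .
\]
If $g_N$ is a standard gamma variable of shape $N$, then
\[
J(iy)=\E\,\Phi(-g_N/y),\qquad y\,\partial_yJ(iy)=\E\big[(N-g_N)\Phi(-g_N/y)\big].
\]
Both tend to zero as $y\to\infty$. Differentiating \eqref{MK} and \eqref{lap} at $t=0$ gives
\[
\phi(z):=-\frac{z^2}{N}J'(z)=\lim_{t\to0}\frac{z^2}{t}\Big(G_{\mu_t}(z)-\frac1z\Big)=\lim_{t\to0}\frac1t\int\Big(x+\frac{x^2}{z-x}\Big)\mu_t(dx).
\]
Thus $\im\phi\le0$ on $\C^+$ and $\phi(iy)=o(y)$. Hence there are $\eta\in\R$ and a finite measure $\varrho$ with
\[
\phi(z)=\eta+\int\frac{1+xz}{z-x}\,\varrho(dx).
\]
Define the classical exponent with the same generating pair,
\[
\psi(s)=i\eta s+\int\Big(e^{isx}-1-\frac{isx}{1+x^2}\Big)\frac{1+x^2}{x^2}\,\varrho(dx).
\]
Since $\E e^{-ixg_1/y}=iy/(iy-x)$, we have $\E\psi(-g_1/y)=\phi(iy)/(iy)$. It follows that
\begin{equation}\label{J}
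J(iy)=N\int_y^\infty\E\,\psi(-g_1/r)\,\frac{dr}{r}.
\end{equation}
The real part of $\E\psi(-g_1/r)$ is $-\int(1+x^2)(r^2+x^2)^{-1}\varrho(dx)$. Taking real parts in \eqref{J} at $y=1$, we get $\int x^{-2}(1+x^2)\log(1+x^2)\varrho(dx)<\infty$. So $\psi\in\mathcal E$.

If $b$ and $g_N$ are independent, then $bg_N$ has the law of $g_1$. By \eqref{psib}, the right-hand side of \eqref{J} is therefore $\E\psi_N(-g_N/y)$. Uniqueness of Laplace transforms gives $\Phi=\psi_N$. The same computation, for an arbitrary $\psi\in\mathcal E$, shows that $\psi_N$ determines $\E\psi(-g_1/y)$ for all $y$, and hence $\psi$.

c) The sum is the process \eqref{ens} with exponent $\psi+\psi'$, and \eqref{psiN} is additive in $\psi$.

d) Suppose first that the jumps are bounded, and let $\kappa_j$ be the cumulants of the law with Fourier transform $e^{t\psi}$. Then $C_j=N\kappa_j\E(uu^*)^{\otimes j}$, and $(N)_j\E(uu^*)^{\otimes j}$ is the sum of all permutations of the $j$ tensor factors. With $\#$ denoting the number of cycles,
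\[
M(\V,c)=\prod_{B\in\V}\frac{N\kappa_{|B|}}{(N)_{|B|}}\ \sum_{\alpha\in S_\V}N^{\#(\alpha c)},\qquad c=(1\,2\cdots k).
\]
We have $\#(\alpha c)\le k+1-\#\alpha\le k+1-|\V|$. Equality throughout holds for exactly one $\alpha$ if $\V$ is noncrossing, and for none otherwise \cite[Lecture 23]{NS}. If $\V$ is noncrossing, then $I_m(\G(\V,c))=1$, as one sees by removing interval blocks one at a time with \eqref{frame}. So $\tau(\G(\V,c))=1$ in this case.

By \eqref{ak}, the $k$th moment of $\mu_t$ tends to $\sum\prod_B\kappa_{|B|}$, the sum being over noncrossing partitions. These are the moments of the compactly supported law with free cumulants $\kappa_j$, as required. For general $\psi\in\mathcal E$, the bound \eqref{err} does not depend on $N$, because the L\'evy measure in \eqref{inv} carries a factor $N$. We conclude by letting $R\to\infty$ and using the weak continuity of the Bercovici--Pata bijection \cite{BNT}.
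\end{proof}

\section{Non-integer parameters}

\subsection{The obstruction}

Assume the hypotheses of Theorem \ref{quant}. Put $\lambda=n\pi_n$, so that $\int ww^*\lambda(dw)=\I_n$; in this subsection $v$ and $w$ range over $\Ss(\C^n)$. For $k\ge1$ and $x\in\C^n$ define
\[
\theta_k(x)=\int|w^*x|^{2k}\lambda(dw),\qquad
\beta_k(x)=\int|w^*x|^{2k-2}\,ww^*x\,\lambda(dw),\qquad
q_k(\gamma)=\frac{\gamma\,(k-1)!}{(\gamma)_k}.
\]
The map $\beta_k$ is the gradient of $\theta_k/2k$ for the real inner product. The next lemma says that typical jump directions are nearly critical points of $\theta_k$ on the sphere.

\begin{lemma}\label{crit}
For every $k\ge1$, $\displaystyle\int\|\beta_k(v)-q_k(\gamma)v\|^2\,\pi_n(dv)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
(i) Let $\nu$ be the finitely supported L\'evy measure of $\psi$, and put $\kappa_j=\int r^j\nu(dr)$. The Golden--Thompson inequality and isotropy give, for $a\in\R$,
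\[
\frac{d}{dt}\,\E\tr e^{aX_t^{(n)}}\le\int(e^{ar}-1)\nu(dr)\ \E\tr e^{aX_t^{(n)}} .
\]
So $n^{-1}\E\tr e^{aX_1^{(n)}}$ is bounded in $n$, and the mean moments of $\mu_1^{(n)}$ converge to the moments of $\Lambda(\psi)$. The mean moment of order $l$ is the polynomial
\[
Q_l^{(n)}(\kappa_1,\dots,\kappa_l)=\sum_{\V}\ \prod_{B\in\V}\kappa_{|B|}\cdot\frac1n\int\tr\prod_{i=1}^l v_{B(i)}v_{B(i)}^*\ \prod_{B\in\V}\lambda(dv_B),
\]
where $\V$ runs over the partitions of $\{1,\dots,l\}$ and $B(i)$ is the block of $i$. It has no constant term, and its linear part is $\kappa_l$. The vectors $(\kappa_1,\dots,\kappa_l)$ fill a convex cone with nonempty interior. Hence $Q_l^{(n)}$ converges coefficientwise to a polynomial $Q_l$.

By \eqref{formal}, the $l$th classical cumulant of $\MK_\gamma\Lambda(\psi)$ is a polynomial in the $\kappa_j$ with linear part $q_l(\gamma)\kappa_l$. It is additive by hypothesis, so it equals its linear part. Solving \eqref{formal} for the moments of $\Lambda(\psi)$, we find that each coefficient of $Q_l$ is a rational function of $\gamma$. This function has no pole in $(0,\infty)$ and does not depend on the laws $\pi_n$.

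(ii) For unit vectors $v_0,v_1,v_2$ consider the formal series
\[
-\log\det\Big(1-\sum_ax_av_av_a^*\Big)=\sum_{l\ge1}\frac1l\tr\Big(\sum_ax_av_av_a^*\Big)^l .
\]
Take its coefficient of $x_0^{k_0}x_1^{k_1}x_2^{k_2}$, with all $k_a\ge1$, and integrate against $n^{-1}\lambda^{\otimes3}$. The result is a fixed multiple of the coefficient of $\kappa_{k_0}\kappa_{k_1}\kappa_{k_2}$ in $Q^{(n)}_{k_0+k_1+k_2}$.

Now substitute $x_a=t_a/(1+t_a)$, which does not change the set of variables present in a monomial. Put $s_{ab}=|v_a^*v_b|^2$ and $\zeta=(v_0^*v_1)(v_1^*v_2)(v_2^*v_0)$. The determinant becomes $\prod_a(1+t_a)^{-1}$ times
\[
1-t_0t_1s_{01}-t_0t_2s_{02}-t_1t_2s_{12}-2t_0t_1t_2\re\zeta .
\]
In minus its logarithm, the monomial $t_0^{2k-1}t_1^kt_2^k$ can arise only by taking the last term once and the term with $s_{12}$ not at all. Its coefficient is thus a fixed positive multiple of $s_{01}^{k-1}s_{02}^{k-1}\re\zeta$, whose integral is $\int\|\beta_k\|^2d\pi_n$. With two vectors in place of three, the coefficient of $t_0^kt_1^k$ is $s_{01}^k/k$, whose integral is $k^{-1}\int\theta_k\,d\pi_n$.

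Hence both integrals are fixed finite linear combinations of coefficients of the polynomials $Q_l^{(n)}$. By (i),
\[
\int\theta_k\,d\pi_n\to R_1(\gamma),\qquad\int\|\beta_k\|^2d\pi_n\to R_2(\gamma),
\]
where $R_1$ and $R_2$ are rational functions that do not depend on the laws $\pi_n$.

(iii) For $\gamma=N$, the laws \eqref{scroll} satisfy the hypotheses, by Theorem \ref{main}. For these laws $\beta_k(u\otimes e_w)$ is a tensor product. Its first factor is fixed by the unitary maps fixing $u$, and its second factor is fixed by the elements of $U(2)$ fixing $w$. So $\beta_k(v)=\theta_k(v)v$ for $v=u\otimes e_w$, and
\[
\theta_k(v)=Nm\cdot\frac{k!}{(N)_k}\cdot\frac1{k(m-1)+1}\longrightarrow q_k(N).
\]
Thus $R_1=q_k$ and $R_2=q_k^2$ at all positive integers, and therefore identically. Since $v^*\beta_k(v)=\theta_k(v)$, the lemma follows by expanding the square.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quant}]
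We show that $\lambda$ has local dimension $2\gamma$, while it is locally carried by a set of dimension at most $\lfloor2\gamma\rfloor$. Write $q_k=q_k(\gamma)$.

(i) For $0<r\le1/2$ let $D(v,r)=\{w:1-|w^*v|^2\le r^2\}$. By isotropy, $|w^*v|^2\lambda(dw)$ is a probability measure, so $\lambda(D(v,r))\le2$. Under this probability, the variable $|w^*v|^2$ has $k$th moment $\theta_{k+1}(v)$. By Lemma \ref{crit}, this tends in $\pi_n$-probability to $q_{k+1}$, which is the $k$th moment of the density $\gamma(1-s)^{\gamma-1}$ on $[0,1]$. Hence, in $\pi_n$-probability,
\begin{equation}\label{balls}
\lambda(D(v,r))\to f(r):=\gamma\int_{1-r^2}^1(1-s)^{\gamma-1}\frac{ds}{s},\qquad r^{2\gamma}\le f(r)\le2r^{2\gamma}.
\end{equation}

(ii) Suppose that $p<2\gamma<p+1$ for an integer $p\ge0$. Fix $k\ge2$ and $\delta>0$ such that
\begin{equation}\label{gap}
\frac{2\gamma k}{k-1}<(1-\delta)(p+1).
\end{equation}
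Let $S_x$ be the real derivative of $\beta_k$ at $x$. It is a nonnegative symmetric operator on $\C^n=\R^{2n}$, with quadratic form
\[
h\mapsto\int\Big(k|w^*x|^{2k-2}|w^*h|^2+(k-1)|w^*x|^{2k-4}\re\big[(x^*w)^2(w^*h)^2\big]\Big)\lambda(dw).
\]
Since $\int|w^*h|^2\lambda(dw)=\|h\|^2$, there is a constant $c_k$, independent of $n$, such that
\begin{equation}\label{lip}
\|S_x\|\le c_k,\qquad\|S_x-S_y\|\le c_k\|x-y\|\qquad\text{for }\|x\|,\|y\|\le1 .
\end{equation}
Let $\widetilde S_v$ be the compression of $S_v$ to the complex orthogonal complement $v^\perp$. The second term of the form changes sign under $h\mapsto ih$, so the real trace of $\widetilde S_v$ is $2k(\theta_{k-1}(v)-\theta_k(v))$. In $\pi_n$-probability this converges to
\[
2k(q_{k-1}-q_k)=\frac{2\gamma k}{k-1}\,q_k .
\]

(iii) Let $r_0\le1/2$ be a constant, to be chosen below in terms of $k,\delta$ and $\gamma$. Fix $0<r<r_0$ and put $\varepsilon=\delta q_kr/16$. Call a unit vector $v$ \emph{good} if
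\begin{gather*}
\|\beta_k(v)-q_kv\|\le\varepsilon,\qquad \tr\widetilde S_v<(1-\delta)(p+1)q_k,\\
\lambda(D(v,r))\le2f(r),\qquad\lambda(D(v,r_0))\ge f(r_0)/2 .
\end{gather*}
These conditions do not depend on the phase of $v$. By Lemma \ref{crit}, \eqref{balls} and \eqref{gap}, the set $E_n$ of vectors that are not good has $\pi_n(E_n)\to0$. By symmetry,
\[
\int\lambda(D(v,r_0)\cap E_n)\,\pi_n(dv)=\int_{E_n}\lambda(D(w,r_0))\,\pi_n(dw)\le2\pi_n(E_n).
\]
For large $n$ we can therefore choose a good $v$ such that the set $U$ of good vectors in $D(v,r_0)$ has $\lambda(U)\ge f(r_0)/4$.

Let $\Pi$ be the spectral projection of $\widetilde S_v$ for the eigenvalues greater than $(1-\delta)q_k$. By the trace bound, its real rank is at most $p$. After a change of phase, each $x\in U$ has the form
\[
x=(1-\|a\|^2)^{1/2}v+a,\qquad a\in v^\perp,\quad\|a\|\le r_0 .
\]
Take two such vectors $x,x'$ and put $h=a-a'$. Then $\|x-x'-h\|\le2r_0\|h\|$, and the segment from $x$ to $x'$ lies within $2r_0$ of $v$. Since both are good, $\|\beta_k(x)-\beta_k(x')-q_k(x-x')\|\le2\varepsilon$. By \eqref{lip},
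\[
\delta q_k\|(1-\Pi)h\|\le\|(q_k-\widetilde S_v)h\|\le Cr_0\|h\|+2\varepsilon ,
\]
where $C$ depends only on $k$. Choose $r_0$ so that $Cr_0\le\delta q_k/2$. Then $\|h\|\le2\|\Pi h\|+r/4$, and
\[
(1-|x^*x'|^2)^{1/2}\le\|x-x'\|\le2\|h\|\le4\|\Pi h\|+r/2 .
\]

Partition the unit ball of the range of $\Pi$ into at most $C_p'r^{-p}$ sets of diameter at most $r/8$, where $C'_p$ depends only on $p$. The vectors $x\in U$ for which $\Pi a$ lies in a given set are all contained in one set $D(x',r)$ with $x'$ good. It follows that
\[
f(r_0)/4\le\lambda(U)\le2C'_p\,r^{-p}f(r)\le4C'_p\,r^{2\gamma-p}.
\]
Since $r_0$ does not depend on $r$, this is false for small $r$.
\end{proof}

\subsection{Compressions and the viscous Burgers equation}

Every real parameter can be reached by compressing the processes of Theorem \ref{main}. The compressed jump directions no longer have constant length, so there is no conflict with Theorem \ref{quant}.

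\begin{proposition}\label{comp}
Let $0<\gamma_j\le1$ and $a_j\in\R$ for $j=1,\dots,N$. Put
\[
\gamma=\sum_j\gamma_j,\qquad\mu_0=\frac1\gamma\sum_j\gamma_j\delta_{a_j},\qquad A=\mathrm{diag}(a_1,\dots,a_N).
\]
Let $\psi\in\mathcal E$, and let $X^{(n)}$ be given by \eqref{ens} and \eqref{scroll}. There are nonrandom subspaces $K_m\subset\C^{Nm}$, with $\dim K_m/m\to\gamma$, such that the empirical spectral processes of $(A\otimes\I_m+X_t^{(Nm)})_{K_m}$ converge functionally to a family $\{\mu_t\}\subset\Plog$ with
\[
\widehat{\MK_\gamma\mu_t}=\widehat{\MK_\gamma\mu_0}\;e^{t\psi_N}.
\]
\end{proposition}

\begin{proof}
(i) Let $W_j$ be the sum of $p_w$ over a Poisson point set of intensity $(1-\gamma_j)m\,dw$. Take these sets independent of each other and of $X^{(Nm)}$. Put
\[
W=W_1\oplus\dots\oplus W_N,\qquad K=\ker W,\qquad H=A\otimes\I_m+X_t^{(Nm)} .
\]
For $r>0$, the matrix $H+rW$ is $A\otimes\I_m$ plus the lift, at time one, of a process of rank one type. With $\varphi$ as in \eqref{inv}, the exponent of this process is $t\varphi(\Theta)+\sum_j(1-\gamma_j)(e^{ir\Theta_{jj}}-1)$. Let $G_r$ be the Cauchy transform of its spectral limit. Insert the formula
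\[
\det(z-Y)^{-1}=(i\pi)^{-N}\int_{\C^N}e^{iy^*(z-Y)y}dy
\]
in \eqref{reduction}, use \eqref{OU} and \eqref{psib}, and set $s_j=|y_j|^2$. We get $NG_r=-F_r'/F_r$, where $F_r$ is the zero-free function
\[
F_r(z)=\int_{\R_+^N}\exp\Big(i\sum_j(z-a_j)s_j+t\psi_N\Big(-\sum_js_j\Big)+\sum_j(1-\gamma_j)\ell(rs_j)\Big)ds
\]
and $\ell(x)=\int_0^1(e^{-ixy}-1)\,dy/y$.

The function $\ell(x)+\log x$ has a finite limit at infinity, and its real part is bounded above on $(0,\infty)$. By dominated convergence, $r^{N-\gamma}F_r$ converges locally uniformly to a nonzero multiple of
\[
\int_{\R_+^N}\prod_js_j^{\gamma_j-1}\exp\Big(i\sum_j(z-a_j)s_j+t\psi_N\Big(-\sum_js_j\Big)\Big)ds .
\]
Separate $\sum_js_j$ from the proportions $s_j/\sum_ls_l$, which carry a Dirichlet weight. By \eqref{lap}, the integral is a nonzero multiple of $F(z)=\int(z-x)^{-\gamma}\rho_t(dx)$, where $\rho_t$ has Fourier transform $\widehat{\MK_\gamma\mu_0}\,e^{t\psi_N}$. By Hurwitz's theorem $F$ has no zeros, and
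\begin{equation}\label{rlim}
NG_r\to-F'/F\qquad\text{as }r\to\infty .
\end{equation}

(ii) Apply \eqref{rlim} to a single block $W_j$, with $A=0$ and $\psi=0$. It shows that the spectral limit of $W_j$ has an atom of mass exactly $\gamma_j$ at zero. On the other hand, counting Poisson points gives $\dim\ker W_j\ge\gamma_jm-o(m)$ in probability. Hence $\dim K/m\to\gamma$. Moreover, for each $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one, $W$ has at most $\varepsilon m$ eigenvalues in $(0,\delta)$. Since $\mu_H$ converges, there is also $C$ such that, with probability tending to one, $H$ has at most $\varepsilon m$ eigenvalues outside $[-C,C]$.

Changing these eigenvalues, we obtain $H'$ and $W'$ with $\|H'\|\le C$, $\ker W'=K$ and $W'\ge\delta$ on $K^\perp$. The Schur complement formula gives, as $r\to\infty$ and uniformly in $m$,
\[
\big\|(z-H'-rW')^{-1}-(z-H'_K)^{-1}\oplus0\big\|=O(1/r).
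\]
A Hermitian perturbation of rank $l$ changes the trace of the resolvent by at most $\pi l/\im z$. Let $m\to\infty$, then $r\to\infty$, and then $\varepsilon\to0$. By \eqref{rlim}, for every $z\in\C^+$,
\[
G_{\mu_{H_K}}(z)\longrightarrow-\frac{F'(z)}{\gamma F(z)}\qquad\text{in probability}.
\]
The limit is equivalent to $1/z$ along the imaginary axis. It is therefore the Cauchy transform of a probability measure $\mu_t$, and $\mu_{H_K}\to\mu_t$ weakly in probability. By Lemma \ref{closed}, $\MK_\gamma\mu_t=\rho_t$.

(iii) Proposition \ref{tight} makes the convergence functional. Thus the expectation of
\[
|\dim K/m-\gamma|+\sum_{T\ge1}2^{-T}\sup_{t\le T}d(\mu_{H_K},\mu_t)
\]
tends to zero; here the distance is taken to be one if $K=\{0\}$. Since $K$ is independent of $X^{(Nm)}$, we can take for $K_m$ a value of $K$ at which the conditional expectation is at most this expectation.
\end{proof}

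\begin{proof}[Proof of Theorem \ref{visc}]
By repeating atoms, write $\mu_0$ as in Proposition \ref{comp}. Take $\psi(s)=-(N+1)s^2/2\gamma$, so that $\psi_N(s)=-s^2/2\gamma$. Let $A_m$ and $B^{(m)}$ be the compressions of $A\otimes\I_m$ and $X^{(Nm)}$ to $K_m$. Then $\MK_\gamma\mu_t$ is the convolution of $\MK_\gamma\mu_0$ with the centered Gaussian law of variance $t/\gamma$. Hence $F(t,z)=\int(z-x)^{-\gamma}\MK_\gamma\mu_t(dx)$ solves $\partial_tF=\frac1{2\gamma}\partial_z^2F$. By \eqref{MK}, $G=-\gamma^{-1}\partial_z\log F$, so that
\[
\partial_t\log F=\frac\gamma2G^2-\frac12\partial_zG .
\]
Differentiating in $z$ gives \eqref{burgers}.
\end{proof}

\end{document}
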